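\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{algorithm1}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf The Minimal Overshoot of Fixed-Order\\ Linear Control Cannot Be Approximated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether linear controllers of bounded order can be designed for time-domain constraints with arbitrary accuracy when the closed-loop poles are not assigned in advance. For an overshoot constraint alone, no accuracy at all can be guaranteed. There is a (large) absolute constant $k_0$ such that, for any order $k\ge k_0$ and any bound $\Gamma$, no algorithm distinguishes the single-input single-output plants that have a stabilizing controller of order at most $k_0$ without overshoot from those whose step response exceeds $\Gamma$ under every stabilizing controller of order at most $k$. The plants used have rational coefficients, an integrator, undamped modes and an order much larger than $k$. If the response is confined to a tube of bounded width, however, the design problem can be solved to any accuracy $\varepsilon$. For fixed orders this takes time polynomial in the size of the data and in the ratio of the width to $\varepsilon$.
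\end{abstract}

\begin{center}
\small
{\bf Keywords}: Linear systems; Constrained systems; Fixed-order control;\\ Polynomial methods; Undecidability.
\end{center}

\section{Introduction}\label{sec:intro}

A bound on the overshoot of the step response is among the first specifications imposed on a feedback loop, and a bound on the controller order is among the first imposed by its implementation. One would like a procedure that takes a plant and both bounds, and either delivers a controller or establishes that none exists. Some slack in the bounds would be acceptable in any application.

Such procedures are available once the closed-loop poles have been chosen. For distinct real rational poles, Henrion, Tarbouriech and Ku\v{c}era \cite{HTK} turn time-domain constraints into linear matrix inequalities (LMIs) in the Youla-Ku\v{c}era parameter. Aangenent, Heemels, van de Molengraft, Henrion and Steinbuch \cite{AHMHS}, motivated by lightly damped systems, admit complex poles with rational real and imaginary parts. They approximate the constraints with arbitrary accuracy and use this to minimize the overshoot. In both methods a negative answer concerns only the poles that were tried. This leaves open whether arbitrary accuracy is attainable over {\em all} controllers of a given order.

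Other work does not settle this question. Without a bound on the order, overshoot minimization is a convex problem that can be studied by duality \cite{WH}, and there are constructions and limitations for non-overshooting and monotonic responses \cite{DB,Tag}. With a bound on the order, stabilization and similar algebraic specifications are decidable by quantifier elimination \cite{ABJ}, although static output feedback stabilization is NP-hard \cite{Lof,ACNT}. NP-hardness is also known for the transient peak of a given matrix exponential \cite{Peak}. Such results limit the speed of a method and not its existence. Decision problems for the zeros and the sign of a single response are studied in \cite{BDJB}, and reachability for linear systems with parameters in \cite{Baier}.

We show that the answer depends on whether the response is bounded from one side or from both.
\begin{itemize}
\item {\em One-sided constraints} (Theorem~\ref{thm:main}). There is a constant $k_0$ such that, for any $k\ge k_0$ and $\Gamma$, no algorithm distinguishes plants for which order $k_0$ suffices for zero overshoot from plants for which every stabilizing controller of order at most $k$ gives a peak above $\Gamma$. Thus the design problem is unsolvable even with arbitrarily large slack in the overshoot and in the order at the same time. The constant $k_0$ is large, and the order of the plants is much larger than $k$.
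\item {\em Two-sided constraints} (Theorem~\ref{thm:tube}). For possibly time-varying tubes of bounded width whose boundaries have rational Laplace transforms, the design problem is solvable with arbitrary accuracy. No assumption on the closed-loop poles is made other than stability. For fixed orders, the running time is polynomial in the size of the data and in the ratio of width to accuracy.
\end{itemize}
Together the two results show that the undershoot needed to avoid overshoot at fixed order has no computable bound in terms of the plant.

The negative result is a reduction from Hilbert's tenth problem. Detecting integers with sinusoids is an idea of Richardson \cite{Ric}, and Wang \cite{Wang} and Laczkovich \cite{Lac} obtained undecidability with a single real variable. Their functions contain sines of expressions that themselves contain sines, which a linear system does not produce, so we use the quantifier ``for all $t$'' instead. The main new step is the construction of a plant that can be stabilized, up to order $k$, only by controllers extremely close to a prescribed curve of controllers of low order. The positive result combines an inequality of Borwein and Erd\'elyi \cite{BE} with the approximation of a maximum by high even powers, as in \cite{Bar}.

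Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:arith} encodes a Diophantine equation in a signal with one parameter, and Section~\ref{sec:onesided} builds the plant and proves the main theorem. Section~\ref{sec:design} gives the design procedure for two-sided constraints. Two examples follow in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes.

\section{Problem formulation: the free poles case}\label{sec:problem}

\subsection{The design problem}

We consider the unity feedback loop of \cite{AHMHS}. The plant $P=b/a$ is strictly proper with rational coefficients. The controller $C=d/c$ is proper with real coefficients. With both fractions in lowest terms, the order of $C$ is $\deg c$, and $C$ is {\em stabilizing} if all zeros of $\chi=ac+bd$ have negative real part. A hat denotes the Laplace transform, and $j^2=-1$. Unless stated otherwise, $y$ is the unit step response, so that $\hat y=bd/(s\chi)$. If $P$ has a pole at the origin and $C$ is stabilizing, then $y(t)\to1$, and the overshoot is $\sup_t y(t)-1\ge0$.

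\begin{problem}[Design with accuracy $\varepsilon$]\label{pr:design}
Given $P$, an order $k$, bounds $g_l(t)$ and $g_u(t)$, and $\varepsilon>0$, either return a stabilizing controller of order at most $k$ such that
\begin{equation}\label{eq:slack}
g_l(t)-\varepsilon\le y(t)\le g_u(t)+\varepsilon\qquad\forall\,t\ge0,
\end{equation}
or report correctly that no such controller satisfies \eqref{eq:slack} with $\varepsilon=0$.
\end{problem}

An overshoot constraint is the one-sided case in which $g_l=-\infty$ and $g_u$ is constant.

\subsection{Youla-Ku\v{c}era parametrization around an integrator}

The plants of Section~\ref{sec:onesided} have the form $P=1/s+\Delta$, where $\Delta=\beta/\alpha$ is strictly proper and in lowest terms, and $\alpha(0)\neq0$. We describe the controller by its Youla-Ku\v{c}era parameter for the integrator,
\begin{equation}\label{eq:youla}
Q=\frac{sC}{s+C}=\frac vw,\qquad v=sd,\qquad w=sc+d .
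\end{equation}
Since $a=s\alpha$ and $b=\alpha+s\beta$, we have
\begin{equation}\label{eq:loop}
\chi=\alpha w+\beta v=\alpha w\,(1+Q\Delta),\qquad
\hat y=\frac{Q}{s^2}+\frac{Q\Delta\,(s-Q)}{s^2(1+Q\Delta)} .
\end{equation}
If $C$ has order at most $k$, then $v$ and $w$ have degree at most $k+1$, and $w\ne0$. If $C$ is stabilizing, then $v\neq0$, because $\chi(0)=\alpha(0)d(0)$.

\subsection{Tools}

We use three known results. Here $\N=\{0,1,2,\dots\}$.
\begin{description}
\item[(T1)] There is a polynomial $U$ with integer coefficients such that membership in $\cS=\{n\in\N \mid U(n,z_1,\dots,z_h)=0\text{ for some }z\in\N^h\}$ is undecidable \cite{Mat}. We fix $U$ throughout.
\item[(T2)] First-order sentences about polynomial inequalities over $\R$ with rational coefficients are decidable. For a fixed number of variables, cylindrical decomposition decides them in polynomial time and gives real algebraic witnesses for the leading existential quantifiers \cite[Ch.~11]{BPR}.
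\item[(T3)] If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_1$ vanishes wherever $f_2$ does, then $|f_1|^\nu\le A|f_2|$ for some positive integers $\nu$ and $A$. This is the {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}.
\end{description}

The norm $\|w\|$ of a polynomial is the Euclidean norm of its coefficients. Suppose that $\deg w\le k+1$, that $s$ lies in a fixed bounded set, and that $s$ has distance at least $\delta\in(0,1]$ from all zeros of $w$. Then
\begin{equation}\label{eq:lower}
|w(s)|\ge \mathrm{const}\cdot\delta^{k+1}\|w\| ,
\end{equation}
with a positive constant that depends only on $k$ and the set. This follows by factoring $w$, since $|s-z|\ge\delta(1+|z|)/(2+|s|)$ for each zero $z$.

\section{Encoding an equation in a signal}\label{sec:arith}

The following signal decides membership in $\cS$ by its sign. Its margins and time scales are fixed powers of a parameter $\kappa$.

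\begin{proposition}\label{prop:signal}
There are positive integers $n_f$ and $M$, with $M$ even, and an algorithm that computes from $n\in\N$ a rational $\kappa_0>0$ and a function
\[
F(\kappa,\tau)=\sum_{i=1}^{n_f}g_i(\kappa)\cos(\psi_i(\kappa)\tau),\qquad g_i\in\kappa^2\Q[\kappa],\quad\psi_i\in\Z[\kappa],
\]
with the following properties.
\begin{enumerate}
\item[(a)] If $n\in\cS$, there are negative $\kappa$ arbitrarily close to $0$ such that $F(\kappa,\tau)\le-\kappa^M$ for all $\tau$.
\item[(b)] If $n\notin\cS$ and $0<|\kappa|\le\kappa_0$, then $F(\kappa,\tau)\ge\kappa^M$ for some $\tau\in[1,\kappa^{-M}]$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work with a large real number $N$, which will be $\kappa^{-2}$. The positive integers $e_0,\dots,e_4$ below do not depend on $n$. The constants in $O(\cdot)$ and the threshold for ``large $N$'' do, and are computable from $n$.

{\em Step 1: good and bad integers.} Let $J:\N^{h+1}\to\N$ be the iterated Cantor pairing. It is a bijection, it satisfies $J(z)\ge\max_i z_i$, and $J_0J$ is a polynomial with integer coefficients for some positive integer $J_0$. Call the integer $N=J(z_0,\dots,z_h)$ {\em good} if $U(n,z_1,\dots,z_h)=0$, and {\em bad} otherwise. If $n\in\cS$, infinitely many integers are good, since $z_0$ is free. If $n\notin\cS$, all are bad. In
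\[
J_0^2\,(J(z_0,\dots,z_h)-N)^2+\big(U(n,z_1,\dots,z_h)^2-1-z_{h+1}\big)^2
\]
replace each $z_i$ by a sum of four squares. This gives an integer polynomial $R(N,x_1,\dots,x_r)$, of degree at most some $e_0$. If $N$ is good, then $R(N,\cdot)$ has no integer zero. If $N$ is bad and large, it has an integer zero with $0\le x_i\le N^{e_1}$, where $e_1=\deg U+1$. Let
\[
\tilde R(N,\xi_0,\dots,\xi_r)=\xi_0^{e_0}R(N,\xi_1/\xi_0,\dots,\xi_r/\xi_0),
\]
which is a form of degree $e_0$ in $\xi$.

{\em Step 2: two tests.} Put $e_2=e_0+(e_1+1)(e_0+2)+1$ and $W=N^{e_2}$. For $i=0,\dots,r$ put $\theta_i=\tau/W^{i+1}$ and $\xi_i=W\sin\theta_i$. Define
\begin{align*}
G_1&=N^2\big(1-\cos(\tau/N)\big)-(1-\cos\tau)+N^{-2e_3},\\
G_2&=W^2(1-\cos\tau)+\frac{W^2}{N^{2e_1+1}}\sum_{i=0}^r(1-\cos\theta_i)+(\xi_0^2-39)^2+\tilde R(N,\xi)^2-1 .
\end{align*}
Here $e_3$ is so large that $\partial G_1/\partial N$ and $\partial G_2/\partial N$ are $O(N^{e_3-1})$ whenever $\tau=O(W^{r+1})$. The function $G_1$ tests whether $N$ is an integer, and $G_2$ whether it is good.

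Let $N$ be an integer. Let $\vartheta_{-1},\vartheta_0,\dots,\vartheta_r\in[-\frac12,\frac12]$ be congruent modulo $1$ to $\tau/2\pi,\theta_0/2\pi,\dots,\theta_r/2\pi$. Then the {\em digits} $x_i=W\vartheta_i-\vartheta_{i-1}$, $i=0,\dots,r$, are integers. If all $|\vartheta_i|\le N^{e_1+1}/W$, then $\xi_i=O(N^{e_1+1})$ and $\xi_i=2\pi x_i+O(N^{3e_1+3}/W)$. The coefficients of $\tilde R$ are $O(N^{e_0})$, so by the choice of $e_2$
\begin{equation}\label{eq:digits}
\xi_0=2\pi x_0+O(1/N),\qquad \tilde R(N,\xi)=(2\pi)^{e_0}\tilde R(N,x)+O(1/N).
\end{equation}
We also use that $1-\cos2\pi\vartheta\ge8\vartheta^2$ for $|\vartheta|\le\frac12$.

{\em Step 3: good integers pass both tests.} Let $N$ be a large good integer. From $|\sin N\theta|\le N|\sin\theta|$ we get $G_1\ge N^{-2e_3}$. Suppose that $G_2<1$ for some $\tau$. Then each of the four nonnegative terms of $G_2$ is less than $2$. The first two show that \eqref{eq:digits} applies, and the third then forces $x_0=\pm1$. Hence $\tilde R(N,x)$ is a nonzero integer and the fourth term exceeds $2$, a contradiction. Therefore $G_1G_2\ge N^{-2e_3}$ for all $\tau$.

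{\em Step 4: if $n\notin\cS$, every large real $N$ fails.} First let $N$ be an integer, necessarily bad, and let $x_1,\dots,x_r$ be the zero from Step~1. Take
\[
\tau=2\pi(1+x_1W+\dots+x_rW^r).
\]
Then $\vartheta_{-1}=0$, $0\le\vartheta_i\le2N^{e_1}/W$, and the digits are $1,x_1,\dots,x_r$. By \eqref{eq:digits},
\[
G_2=(4\pi^2-39)^2-1+O(1/N)\le-\tfrac34,\qquad G_1\ge N^2\big(1-\cos(2\pi/N)\big)\ge8 .
\]
If $N$ is within $N^{-e_3}$ of an integer, we use the $\tau$ belonging to that integer. Then $G_1$ and $G_2$ change by $O(1/N)$, so $G_1G_2\le-1$. For all other $N$ we take $\tau=2\pi N$. Then $G_1\le-7N^{-2e_3}$, and $G_2\ge1$ because $\xi_0\ge N$. In every case $G_1G_2\le-N^{-2e_3}$ for some $\tau\in[1,W^{r+1}]$.

{\em Step 5.} The product $G_1G_2$ is even in $\tau$. It therefore expands into cosines with frequencies in $\Z[1/N]$ and coefficients in $\Q[N,1/N]$. Since $n$ enters only polynomially through the coefficients, the list of frequencies can be taken independent of $n$. Choose $e_4$ larger than every power of $N$ in the coefficients. Set $N=\kappa^{-2}$, $F=-N^{-e_4}G_1G_2$ and $M=2(e_4+2e_3+e_2(r+1))$. Steps 3 and 4 give (a) and (b).
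\end{proof}

\section{One-sided constraints}\label{sec:onesided}

Set
\[
k_0=6n_f+3,
\]
and let $n\in\N$ and $k\ge k_0$ be given. We first turn $F$ into a curve of Youla-Ku\v{c}era parameters. We then build a plant whose stabilizing controllers of order at most $k$ all lie close to this curve.

\subsection{A curve of responses}\label{sec:curve}

Let $M_1=3M+2$ and $\Omega_i(\kappa)=\kappa^{M_1}\psi_i(\kappa)$, and define
\[
\Psi_0(s,\kappa)=\sum_{i=1}^{n_f}g_i(\kappa)\frac{2s^3(s^2-3\Omega_i^2)}{(s^2+\Omega_i^2)^3},\qquad
D(s,\kappa)=s\prod_{i=1}^{n_f}(s^2+\Omega_i^2)^3 .
\]
The polynomial $D$ is monic of degree $k_0-2$ in $s$. Let $m_0$ bound the total degrees of the polynomials $D$ and $D\Psi_0$, and fix an even integer
\begin{equation}\label{eq:m}
m>\max\{M,\ (m_0+1)(2k+3)\}.
\end{equation}
The responses that we want to impose are
\begin{equation}\label{eq:ykappa}
y_\kappa(t)=\kappa t+t^2\big(\kappa^m+F(\kappa,\kappa^{M_1}t)\big).
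\end{equation}
The transform of $t^2\cos\Omega t$ is $2s(s^2-3\Omega^2)/(s^2+\Omega^2)^3$. Hence
\begin{equation}\label{eq:Qkappa}
Q_\kappa(s):=s^2\hat y_\kappa(s)=\kappa+\Psi(s,\kappa),\qquad \Psi=\Psi_0+\frac{2\kappa^m}{s}=\frac HD ,
\end{equation}
where $H(s,\kappa)$ is a polynomial divisible by $\kappa^2$. The function $\Psi$ is odd in $s$, so $\Psi(j\omega,\kappa)$ is purely imaginary for real $\omega$ and $\kappa$. For $s$ in a compact set not containing $0$ and small complex $q$, the function $\Psi(s,q)$ is analytic and $O(|q|^2)$, and its first partial derivatives are $O(|q|)$.

The first lemma shows that a peak of $y_\kappa$ can be detected from the transform near $s=0$ alone.

\begin{lemma}\label{lem:peak}
Let $n\notin\cS$, and let $|\kappa|>0$ be below a threshold computable from $n$ and $k$. Put $\sigma_0=\kappa^{M_1+M}$ and let $\sigma\in[\sigma_0,2\sigma_0]$. If a bounded continuous signal $y$ satisfies
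\[
|\hat y(\sigma+j\omega)-\hat y_\kappa(\sigma+j\omega)|\le1/|\kappa|\qquad\text{for }|\omega|\le|\kappa|,
\]
then $\sup_t y(t)\ge1/|\kappa|$.
\end{lemma}

\begin{proof}
Let $f(t)=y_\kappa(t)e^{-\sigma t}$ for $t\ge0$ and $f(t)=0$ for $t<0$. By Proposition~\ref{prop:signal}(b) there is $t_*\in[\kappa^{-M_1},1/\sigma_0]$ with
\[
f(t_*)\ge e^{-2}\big(t_*^2\kappa^M-|\kappa|t_*\big)\ge\tfrac1{10}\kappa^{M-2M_1}.
\]
The bracket in \eqref{eq:ykappa} is $O(1)$ and its time derivative is $O(\kappa^{M_1})$. Thus $f$ has Lipschitz constant $O(\sigma^{-1}+\kappa^{M_1}\sigma^{-2})=O(\kappa^{-M_1-2M})$.

Let $K$ be the multiple of $(\sin(t/4)/t)^4$ with integral $1$. It is nonnegative and has a finite first absolute moment. Its Fourier transform $\tilde K$ vanishes outside $[-1,1]$ and satisfies $|\tilde K|\le1$. By Fubini's theorem,
\begin{align*}
I[y]&:=\int_0^\infty y(t)e^{-\sigma t}\,|\kappa|K\big(|\kappa|(t_*-t)\big)\,dt\\
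&\phantom{:}=\frac1{2\pi}\int_{-|\kappa|}^{|\kappa|}\hat y(\sigma+j\omega)\tilde K(\omega/|\kappa|)e^{j\omega t_*}\,d\omega ,
\end{align*}
and likewise for $y_\kappa$. The first expression gives
\[
I[y_\kappa]=f(t_*)+O(|\kappa|^{-M_1-2M-1})\ge\tfrac1{20}\kappa^{M-2M_1},
\]
because $M_1=3M+2$. The second gives $|I[y]-I[y_\kappa]|\le1$. Hence $I[y]\ge1/|\kappa|$. Finally, $I[y]\le\max\{0,\sup y\}$.
\end{proof}

Write $Q_e$ and $Q_o$ for the even and odd parts of a rational function $Q(s)$. The functions \eqref{eq:Qkappa} satisfy $Q_o=\Psi(s,Q_e)$. The term $\kappa^m$ was added so that this equation has no other solution of low degree, and we need a quantitative form of this fact.

Let $\mathcal K$ be the compact set of pairs $(v,w)$ of real polynomials of degree at most $k+1$ with $\|w\|=1$ and $\|v\|\le1$. Let $m_1$ bound the degrees in $\kappa$ of $D$ and $H$. For $(v,w)\in\mathcal K$ and $Q=v/w$ define
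\begin{align}
\Xi(s)&=\big(w(s)w(-s)\big)^{m_1+1}\big(Q_o\,D(s,Q_e)-H(s,Q_e)\big),\label{eq:Xi}\\
\kappa(v,w)&=\int_0^1\re\big(v(j\omega)w(-j\omega)\big)\,d\omega\ \Big/\int_0^1|w(j\omega)|^2\,d\omega,\label{eq:kappa}\\
\rho(s)&=Dw\,(Q-Q_\kappa)=Dv-(\kappa D+H)w\qquad\text{at }\kappa=\kappa(v,w).\label{eq:rho}
\end{align}
Both $Q_e$ and $Q_o$ can be written with denominator $w(s)w(-s)$. So $\Xi$ is a polynomial in $s$ and in the coefficients of $v$ and $w$. Let $n_\Xi$ bound its degree in $s$.

\begin{lemma}\label{lem:rigid}
One can compute positive integers $\nu$ and $A$ such that $\|\rho\|^\nu\le A\|\Xi\|$ on $\mathcal K$.
\end{lemma}

\begin{proof}
Both norms are continuous semialgebraic functions on $\mathcal K$, defined over $\Q$. By (T3), suitable $\nu$ and $A$ exist if $\Xi=0$ implies $\rho=0$. They can then be found by testing all pairs in turn with (T2).

Let $\Xi=0$. The function $D(s,Q_e(s))$ is positive at real $s>0$ other than poles, so it is not identically zero. Therefore $Q_o=\Psi(s,Q_e)$, that is,
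\[
2Q_e^m=s\big(Q_o-\Psi_0(s,Q_e)\big).
\]
We compare degrees, where the degree of a rational function is the larger of the degrees of its reduced numerator and denominator. Both $Q_e$ and $Q_o$ have degree at most $2k+2$, so $\Psi_0(s,Q_e)$ has degree at most $m_0(2k+3)$. The right-hand side thus has degree at most $(m_0+1)(2k+3)<m$, and $Q_e$ must be constant. Since $Q_e(j\omega)=\re Q(j\omega)$, this constant is $\kappa=\kappa(v,w)$. Hence $Q=\kappa+\Psi(s,\kappa)$ and $\rho=0$.
\end{proof}

\subsection{Construction of the plant}

The plant will have undamped modes at $\pm j,\pm2j,\dots,\pm Lj$. Each mode is stabilized only if the Nyquist curve of $Q$ passes, up to a very small tolerance, on one side of the curve $\kappa\mapsto Q_\kappa(j\omega)$. The side alternates from one mode to the next. This forces many approximate crossings, so that $\Xi$ is small and Lemma~\ref{lem:rigid} applies. The exponent $\nu$ is fixed before the tolerance is chosen.

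\begin{algorithm1}\label{alg}
Let $n\in\N$, an integer $k\ge k_0$ and an integer $\Gamma\ge1$ be given.
\begin{description}
\item[Step 1:] Compute $F$, $\Psi$, $n_\Xi$ and $\nu$ as above. Put
\begin{gather*}
B=\nu(M_1+M)(2k+4),\qquad B_0=(B+1)(2k_0+2)+1,\\
L=(k+2)(2n_\Xi+2),\qquad n_1=2L(B+1)+B_0 .
\end{gather*}
\item[Step 2:] For $l=1,\dots,L$ introduce the coordinate $q$ near $s=jl$ by $s=j(l+(-1)^lq)$, and define
\[
\phi_l(s)=q+\Psi(s,q)-j(-1)^lq^B .
\]
This is a rational function over $\Q(j)$ with a simple zero at $jl$.
\item[Step 3:] Compute the polynomial $\beta_0$ of degree less than $n_1$ for which
\[
\Delta_0(s)=\frac{\beta_0(s)}{(s+1)^{n_1}\prod_{l=1}^L(s^2+l^2)}
\]
vanishes to order at least $B_0$ at $0$, $\Delta_0+1/\phi_l$ vanishes to order at least $B$ at $jl$ for every $l$, and the conjugate conditions hold at $-jl$.
\item[Step 4:] Put
\[
Z(s)=\frac{s^{B_0}\prod_{l=1}^L(s^2+l^2)^B\prod_{i=1}^{k+2}(s-i)}{(s+1)^{n_1+k+3}} .
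\]
\item[Step 5:] Choose a large positive integer $\Lambda$, as specified at the end of Section~\ref{sec:no}. Return $P=1/s+\Delta$ with $\Delta=\Delta_0+\Lambda Z$.
\end{description}
\end{algorithm1}

Step 3 is a Hermite interpolation problem with $B+1$ conditions at each point $\pm jl$ and $B_0$ conditions at $0$. Its data lie in $\Q(j)$ and are symmetric under conjugation, so its unique solution has rational coefficients. Near $jl$ we have $\Delta+1/\phi_l=O(\Lambda|q|^B)$. Hence, on any disc about $jl$ where $|q|$ and $\Lambda|q|^{B+1}$ are small, $1/\Delta$ is analytic and
\begin{equation}\label{eq:local}
-\frac1{\Delta(s)}=q+\Psi(s,q)-j(-1)^lq^B+O(\Lambda|q|^{B+2}).
\end{equation}
Near the origin,
\begin{equation}\label{eq:origin}
\Delta(s)=O(\Lambda|s|^{B_0}).
\end{equation}
The constants in these two estimates do not depend on $\Lambda\ge1$.

\begin{theorem}\label{thm:main}
For all $n\in\N$, $k\ge k_0$ and $\Gamma\ge1$, Algorithm~\ref{alg} returns a strictly proper plant with rational coefficients. It has simple poles at $0,\pm j,\dots,\pm Lj$, its other poles are at $-1$, and it can be stabilized by a controller of order at most $k_0$. Moreover:
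\begin{enumerate}
\item[(a)] if $n\in\cS$, some stabilizing controller of order at most $k_0$ gives $y(t)<1$ for all $t\ge0$;
\item[(b)] if $n\notin\cS$, every stabilizing controller of order at most $k$ gives $\sup_ty(t)>\Gamma$.
\end{enumerate}
Consequently, for any fixed $k\ge k_0$ and $\Gamma$, no algorithm distinguishes the plants with the property in (a) from those with the property in (b).
\end{theorem}

The last statement follows from (a), (b) and (T1). The rest is proved in the next two subsections.

\subsection{A controller without overshoot}\label{sec:yes}

Here $\Lambda\ge1$ is arbitrary but fixed, $\kappa\ne0$ tends to $0$, and all estimates are uniform in $t\ge0$. Put $\delta=|\kappa|^{B+1}$ and
\[
e_*(t)=e^{-\delta t}-y_\kappa(t)e^{-3\delta t}.
\]
Then $\hat e_*=c/w$ with
\[
w=(s+\delta)(s+3\delta)^2D(s+3\delta,\kappa).
\]
The polynomial $w$ is monic of degree $k_0+1$. Since $e_*(0)=1$, the polynomial $c$ is monic of degree $k_0$. Hence $C=d/c$ with $d=w-sc$ is proper and has order at most $k_0$. We show that $\chi$, formed with this pair $(c,d)$, has only stable zeros, so a common factor of $c$ and $d$ is harmless. By \eqref{eq:youla} and \eqref{eq:loop}, the parameter $Q$ and the transform of the tracking error $1-y$ are
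\[
Q=\frac{\delta s}{s+\delta}+s^2\hat y_\kappa(s+3\delta),\qquad
E:=\frac1s-\hat y=\frac{\alpha c}{\chi}=\frac{\hat e_*}{1+Q\Delta}.
\]
As $\kappa\to0$ we have $w\to s^{k_0+1}$, $c\to s^{k_0}$ and $v\to0$. Thus $\chi\to\alpha s^{k_0+1}$, without change of degree. We locate the zeros of $\chi$ and estimate their contributions to $1-y(t)$.

{\em Zeros near $\pm jl$ and $-1$.} There is one simple zero $p_l$ near $jl$, and it solves $Q=-1/\Delta$. Near $jl$ we have $Q=\kappa+\Psi(s,\kappa)+O(\delta)$. So \eqref{eq:local} gives first $q=O(|\kappa|)$ at $p_l$, and then
\[
(q-\kappa)\big(1+O(|\kappa|)\big)=j(-1)^lq^B+O(|\kappa|^{B+1}).
\]
Therefore $q=\kappa+j(-1)^l\kappa^B+O(|\kappa|^{B+1})$. As $B$ is even,
\[
\re p_l=-(-1)^l\im q=-\kappa^B+O(|\kappa|^{B+1})\le-2\delta .
\]
On the circles of radius $\frac14$ about $\pm jl$ and $-1$, the function $E$ tends uniformly to $1/s$, which is analytic inside them. Hence the residues of $E$ at $p_l$ and $\bar p_l$ tend to $0$, and the zeros near $-1$ contribute $o(1)e^{-3t/4}$. Together these zeros contribute $o(1)e^{-2\delta t}$.

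{\em Zeros near the origin.} Consider the circle $|s+\delta|=\delta/2$ and the boundary of the rectangle $-4\delta\le\re s\le-2\delta$, $|\im s|\le|\kappa|$. The circle encloses the zero $-\delta$ of $w$, and the rectangle encloses the other $k_0$ zeros. Both contours stay at distance at least $\delta/2$ from all these zeros. On the contours, therefore, $\hat e_*$ and $Q$ are $O(\delta^{-k_0-1})$. By \eqref{eq:origin} and the choice of $B_0$, we have $\Delta=O(|\kappa|\delta^{2k_0+2})$ there. It follows that $Q\Delta=o(1)$ and $E-\hat e_*=o(1)$ on both contours.

By Rouch\'e's theorem, $\chi$ has $k_0$ zeros in the rectangle and one zero $p_0$ in the circle. This accounts for all zeros of $\chi$, so $C$ is stabilizing, whether or not $n\in\cS$. The zero $p_0$ is real by symmetry, and $E$ has residue $1+o(1)$ there. Integrating $E(s)e^{st}$ around the rectangle gives the contribution $-y_\kappa(t)e^{-3\delta t}+o(1)e^{-2\delta t}$. Altogether,
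\[
1-y(t)=(1+o(1))e^{p_0t}-y_\kappa(t)e^{-3\delta t}+o(1)e^{-2\delta t},\qquad p_0>-\tfrac32\delta .
\]
If $n\in\cS$, take $\kappa<0$ as in Proposition~\ref{prop:signal}(a). Since $m>M$, \eqref{eq:ykappa} gives $y_\kappa\le0$. For $\kappa$ close enough to $0$ we obtain $y(t)<1$ for all $t\ge0$. This proves (a).

\subsection{Arbitrary stabilizing controllers}\label{sec:no}

Let $C$ be any stabilizing controller of order at most $k$. Scale \eqref{eq:youla} so that $\|w\|=1$, and put $\mu=\|v\|>0$. In this subsection $\Lambda$ is large, and the constants in $O(\cdot)$ depend neither on $\Lambda$ nor on $C$. Apart from the constants of Lemmas~\ref{lem:peak} and~\ref{lem:rigid}, they arise as bounds for explicit functions on explicit compact sets. They can thus be computed from $n$ and $k$, without knowing whether $n\in\cS$.

{\em Step 1: $\mu=O(1/\Lambda)$.} One of the $k+2$ disjoint discs $|s-i|<\frac12$, $i=1,\dots,k+2$, contains no zero of $v$. On the circle $|s-i|=\frac14$ we have $|\Lambda Zv|\ge\mathrm{const}\cdot\Lambda\mu$ by \eqref{eq:lower}, and $|w+\Delta_0v|=O(1+\mu)$. The function $\Lambda Zv$ vanishes at $i$, whereas $\chi/\alpha=w+\Delta_0v+\Lambda Zv$ has no zero in the disc. Rouch\'e's theorem forces $\Lambda\mu=O(1+\mu)$, which gives the claim for large $\Lambda$. In particular $(v,w)\in\mathcal K$.

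{\em Step 2: each mode gives an inequality.} Divide $1,\dots,L$ into $k+2$ blocks of $2n_\Xi+2$ consecutive integers. For one block $l_0,\dots,l_1$, the strip $l_0-\frac12<\im s<l_1+\frac12$ contains no zero of $w$. By \eqref{eq:lower}, $Q$ and $Q'$ are $O(\mu)$ within distance $\frac14$ of the segment $j[l_0,l_1]$. For $\omega\in[l_0-\frac14,l_1+\frac14]$ define the continuous real function
\[
\eta(\omega)=\im Q(j\omega)-\im\Psi\big(j\omega,\re Q(j\omega)\big).
\]

Fix $l$ in the block, and choose a constant $A_1$ such that $|Q|\le A_1\mu/2$ within distance $\frac14$ of $jl$. On the disc $|q|\le A_1\mu$, Step 1 and \eqref{eq:local} give
\[
-1/\Delta=q+\Psi(s,q)+O(\mu^B)=q+O(\mu^2).
\]
By Rouch\'e's theorem, the equation $Q=-1/\Delta$ has a solution $p$ in this disc. It is a zero of $\chi$, so $p=j\omega_l-\zeta$ with $\zeta>0$ and $\omega_l=l+O(\mu)$. Its coordinate is $q=q_1+j(-1)^l\zeta$ with $q_1$ real. In the equation $Q(p)=q+\Psi(p,q)+O(\mu^B)$, replace the arguments $p$ and $q$ of $Q$ and $\Psi$ by $j\omega_l$ and $q_1$. The derivatives involved are $O(\mu)$, so
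\[
Q(j\omega_l)=q_1+j(-1)^l\zeta+\Psi(j\omega_l,q_1)+O(\mu\zeta+\mu^B).
\]
Since $\Psi(j\omega_l,q_1)$ is imaginary, the real part of this equation gives $\re Q(j\omega_l)=q_1+O(\mu\zeta+\mu^B)$. The imaginary part then gives $\eta(\omega_l)=(-1)^l\zeta+O(\mu\zeta+\mu^B)$. As $\zeta>0$ and $\mu$ is small,
\begin{equation}\label{eq:alternate}
(-1)^l\eta(\omega_l)\ge-A_2\mu^B,\qquad l=l_0,\dots,l_1,
\end{equation}
for a constant $A_2$.

{\em Step 3: $Q$ is close to the curve.} By \eqref{eq:alternate} and the intermediate value theorem, each interval $[\omega_l,\omega_{l+1}]$ contains a point where $|\eta|\le A_2\mu^B$. Taking $l=l_0,l_0+2,\dots,l_1-1$, we obtain $n_\Xi+1$ such points, at mutual distance at least $\frac12$. By \eqref{eq:Xi},
\[
\Xi(j\omega)=j\,|w(j\omega)|^{2m_1+2}\,D\big(j\omega,\re Q(j\omega)\big)\,\eta(\omega),
\]
so $\Xi=O(\mu^B)$ at these points. Lagrange interpolation gives $\|\Xi\|=O(\mu^B)$, and Lemma~\ref{lem:rigid} gives $\|\rho\|=O(\mu^{B/\nu})$.

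Let $\kappa=\kappa(v,w)$. By \eqref{eq:kappa}, $\kappa=O(\mu)$. Since $D(\cdot,\kappa)$ is close to $s^{k_0-2}$, \eqref{eq:rho} gives
\[
\mu=O(\|Dv\|)=O(\mu^{B/\nu}+|\kappa|).
\]
As $B/\nu\ge2$, it follows that $\mu=O(|\kappa|)$. In summary,
\begin{equation}\label{eq:close}
0<|\kappa|=O(1/\Lambda),\qquad\|\rho\|=O(|\kappa|^{B/\nu}).
\end{equation}

{\em Step 4: the response has a large peak.} Let $\sigma_0=\kappa^{M_1+M}$, so that $|\kappa|^{B/\nu}=\sigma_0^{2k+4}$. Choose $\sigma\in[\sigma_0,2\sigma_0]$ at distance at least $\sigma_0/(2k+4)$ from the real parts of the at most $k+1$ zeros of $w$. Let $s=\sigma+j\omega$ with $|\omega|\le|\kappa|$.

By \eqref{eq:lower}, both $1/w(s)$ and $Q(s)$ are $O(\sigma_0^{-k-1})$. All zeros of $s^2D$ are imaginary, so $|s^2D(s,\kappa)|\ge\sigma_0^{k_0}$. By \eqref{eq:origin} and \eqref{eq:close}, $\Delta(s)=O(|\kappa|^{B_0-1})=O(\sigma_0^{2k+4})$, and in particular $|Q\Delta|\le\frac12$. Now \eqref{eq:loop}, \eqref{eq:rho} and $k_0\le k$ yield
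\[
\hat y(s)-\hat y_\kappa(s)=\frac{\rho}{s^2Dw}+\frac{Q\Delta\,(s-Q)}{s^2(1+Q\Delta)}=O(1).
\]
If $n\notin\cS$ and $\Lambda$ is large, Lemma~\ref{lem:peak} applies and gives $\sup y\ge1/|\kappa|$.

By \eqref{eq:close}, there are thus positive integers $\Lambda_0$ and $A_3$, computable from $n$ and $k$, such that $\sup y\ge\Lambda/A_3$ whenever $n\notin\cS$ and $\Lambda\ge\Lambda_0$. In Step 5 of Algorithm~\ref{alg} we take $\Lambda=\Lambda_0+A_3\Gamma$. This proves (b) and completes the proof of Theorem~\ref{thm:main}.\hfill$\Box$

\begin{remark}
We comment on the scope of the theorem.
\begin{itemize}
\item For each $k\ge k_0$, the infimum of the overshoot over the stabilizing controllers of order at most $k$ is $0$ in case (a) and at least $\Gamma-1$ in case (b). It therefore cannot be computed within any prescribed additive or multiplicative error. Likewise, Problem~\ref{pr:design} with $g_l=-\infty$ and $g_u=1$ is unsolvable for every $\varepsilon$, however large.
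\item The plant depends on $k$, and its order exceeds $k$. The theorem does not concern design with unrestricted order.
\item Complex poles are essential, if Schanuel's conjecture holds. Suppose that all closed-loop poles are required to be real. For each controller order and each pattern of multiplicities, the poles and the partial fraction coefficients of $\hat y$ are determined by polynomial equations. The existence of a stabilizing controller with $y\le\Gamma$ is then a first-order sentence about the real exponential field, and such sentences are decidable under Schanuel's conjecture \cite{MW}.
\end{itemize}
\end{remark}

\section{Control design procedure for two-sided constraints}\label{sec:design}

We now show that Problem~\ref{pr:design} becomes solvable as soon as $g_u-g_l$ is bounded. The peak of a signal is replaced by a quantity that is semialgebraic in the controller coefficients, with an error that does not depend on the poles. For an integer $p\ge1$ let
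\[
[z]_p=\sup_{\sigma>0}\Big(\sigma\int_0^\infty z(t)^{2p}e^{-\sigma t}\,dt\Big)^{1/2p}.
\]

\begin{lemma}\label{lem:power}
If $z$ is an output of a real autonomous linear system with $n_z$ states, then
\[
[z]_p\le\sup_{t\ge0}|z(t)|\le\big(2e\,(p+1)^{n_z}\big)^{1/2p}\,[z]_p .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\sigma e^{-\sigma t}$ is a probability density. For the second we use the shift argument of \cite{BE}. The products of $p$ state components span a shift-invariant space $V$ of analytic functions. It contains $z^p$ and has dimension $n_V\le(p+1)^{n_z}$.

Fix $T>0$, and let $f_1,\dots,f_{n_V}$ be an orthonormal basis of $V$ in $L^2[0,T]$. The sum $\sum f_i^2$ has mean $n_V/T$, so it is at most $n_V/T$ at some $t_0\in[0,T]$. By the Cauchy-Schwarz inequality, $f(t_0)^2\le(n_V/T)\int_0^Tf^2$ for all $f\in V$. Take $f(t)=z(t+T-t_0)^p$ and $\sigma=1/(2T)$. Then
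\[
z(T)^{2p}\le\frac{n_V}T\int_0^{2T}z^{2p}\,dt\le2e\,n_V\,\sigma\int_0^\infty z^{2p}e^{-\sigma t}\,dt .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tube}
Let the reference signal and the bounds $g_l,g_u$ have strictly proper rational Laplace transforms with rational coefficients and without poles in the open right half-plane, and let $y$ be the response to this reference. Let rational numbers $\gamma\ge\sup_t(g_u(t)-g_l(t))$ and $0<\varepsilon\le\gamma$ be given. Then there is an algorithm that solves Problem~\ref{pr:design}, and any controller it returns has real algebraic coefficients. If $k$ and the degrees of the plant and of the three transforms are fixed, the running time is polynomial in $\gamma/\varepsilon$ and in the bit size of the data.
\end{theorem}

\begin{proof}
Put $z_1=y-g_u+\gamma$ and $z_2=g_l-y+\gamma$. Treat each order $k'\le k$ in turn. Take $a$ monic and $c$ monic of degree $k'$, and collect the coefficients of $c$ and $d$ in $x\in\R^{2k'+1}$. Each $\hat z_i$ is strictly proper with a monic denominator, of degree at most some $n_z$. It therefore has a companion realization whose entries are polynomials in $x$. Choose $p$ such that
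\[
\big(2e\,(p+1)^{n_z}\big)^{1/2p}\le1+\varepsilon/\gamma .
\]
For fixed $n_z$ one can take $p=O\big((\gamma/\varepsilon)\log(2\gamma/\varepsilon)\big)$. Consider the condition
\begin{equation}\label{eq:relax}
C\text{ is stabilizing},\qquad[z_1]_p\le\gamma,\qquad[z_2]_p\le\gamma .
\end{equation}
If a stabilizing controller gives $g_l\le y\le g_u$, then $0\le z_i\le\gamma$, so \eqref{eq:relax} holds. Conversely, \eqref{eq:relax} and Lemma~\ref{lem:power} give $z_i\le\gamma+\varepsilon$, which is \eqref{eq:slack}. It thus suffices to find a solution of \eqref{eq:relax} or to show that there is none.

The monomials of degree $2p$ in the state of $z_i$ satisfy a linear differential equation with a matrix $\mathcal A_i(x)$ of size at most $(2p+1)^{n_z}$. Its eigenvalues are sums of $2p$ eigenvalues of the companion matrix. If $C$ is stabilizing, they have nonpositive real part. For $\sigma>0$ we then have $\det(\sigma I-\mathcal A_i(x))>0$ and
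\[
\sigma\int_0^\infty z_i^{2p}e^{-\sigma t}\,dt=\frac{H_i(x,\sigma)}{\det(\sigma I-\mathcal A_i(x))},
\]
where the polynomial $H_i$ is given by Cramer's rule. So \eqref{eq:relax} consists of the Hurwitz inequalities for $\chi$ together with
\begin{equation}\label{eq:poly}
\gamma^{2p}\det(\sigma I-\mathcal A_i(x))-H_i(x,\sigma)\ge0\qquad\forall\,\sigma>0,\quad i=1,2 .
\end{equation}
This involves at most $2k+2$ variables, and (T2) applies. For fixed degrees the matrices have size polynomial in $p$, and the determinants can be computed in polynomial time by interpolation. The bound on the running time follows from (T2).
\end{proof}

Condition \eqref{eq:poly} is a robust polynomial constraint of the type used in \cite{AHMHS}. Further tubes, for the control input or for other references, add further inequalities of the same form. Combining the two theorems gives a limitation on performance.

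\begin{corollary}
Let $k\ge k_0$ and $\Gamma\ge1$ be integers, and let $\Phi$ be any computable function from plants to $\N$. There is a plant $P$ with an integrator that has a stabilizing controller of order at most $k_0$ without overshoot, but for which every stabilizing controller of order at most $k$ with $\sup y\le\Gamma$ gives $\inf y<-\Phi(P)$.
\end{corollary}

\begin{proof}
Suppose that there is no such plant. Given $n$, run Algorithm~\ref{alg} with $\Gamma+1$ in place of $\Gamma$. Apply Theorem~\ref{thm:tube} to the resulting plant with $g_l=-\Phi(P)$, $g_u=\Gamma$ and $\varepsilon=1$. If $n\in\cS$, the tube is feasible by assumption, so a controller is returned. If $n\notin\cS$, none can be returned, by Theorem~\ref{thm:main}(b). This decides $\cS$, contradicting (T1).
\end{proof}

\section{Examples}\label{sec:example}

The plants of Algorithm~\ref{alg} are too large to display, but the mechanism of each theorem can be seen by hand.

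\subsection{Overshoot that detects integers}

Take $P=1/s$, $\delta>0$ and a real $N>1$, and let
\[
e_*(t)=e^{-\delta t}\Big(1+t^2\big(N^2(1-\cos t)-(1-\cos Nt)\big)\Big).
\]
The controller $C=1/\hat e_*-s$ has order at most $14$, is stabilizing, and gives $y=1-e_*$. If $N$ is an integer, there is no overshoot for any $\delta$. Otherwise there are arbitrarily large $t\in2\pi\N$ with $\cos Nt\le0$. At these times $y(t)-1\ge(t^2-1)e^{-\delta t}$, so the overshoot tends to infinity as $\delta\to0$. In both cases the undershoot grows like $\delta^{-2}$, which is why a lower bound on $y$ excludes this behavior.

\subsection{Accuracy of the peak bound}

For $z=\sin t$ we have
\[
\sigma\int_0^\infty z^{2p}e^{-\sigma t}\,dt=\frac{(2p)!}{\prod_{i=1}^p(\sigma^2+4i^2)},\qquad
[z]_p=\Big(4^{-p}\binom{2p}{p}\Big)^{1/2p}.
\]
For $p=1,2,5,10$ this gives $0.707$, $0.783$, $0.869$ and $0.917$, against a true peak of $1$. As $p\to\infty$, $1-[z]_p\sim(\log p)/(4p)$. The order $(\log p)/p$ of the error in Lemma~\ref{lem:power} is therefore attained by a single undamped mode.

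\section{Conclusions}\label{sec:concl}

We asked whether the arbitrary accuracy obtained in \cite{AHMHS} for assigned complex poles extends to all controllers of bounded order. For tubes of bounded width it does, through a polynomial constraint whose degree does not depend on the poles. For an upper bound alone it does not. From a fixed order $k_0$ on, the minimal overshoot cannot be approximated at all, and allowing any fixed larger order does not help. A bound on the undershoot thus turns an unsolvable design problem into a solvable one.

The constant $k_0$ comes from the polynomial in (T1), and we have not tried to make it small. The smallest order at which approximation becomes impossible remains to be determined.

\begin{thebibliography}{99}
\small

\bibitem{AHMHS} W.H.T.M. Aangenent, W.P.M.H. Heemels, M.J.G. van de Molengraft, D. Henrion and M. Steinbuch. Linear control of time-domain constrained systems. arXiv:1110.5477, 2011.

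\bibitem{ACNT} A.A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.

\bibitem{ABJ} B.D.O. Anderson, N.K. Bose and E.I. Jury. Output feedback stabilization and related problems: solution via decision methods. {\em IEEE Trans. Automat. Control}, 20:53--66, 1975.

\bibitem{Baier} C. Baier et al. The orbit problem for parametric linear dynamical systems. arXiv:2104.10634, 2021.

\bibitem{Bar} A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. {\em Found. Comput. Math.}, 2:393--412, 2002.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. {\em Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{BDJB} P. Bell, J.-C. Delvenne, R. Jungers and V.D. Blondel. The continuous Skolem-Pisot problem: on the complexity of reachability for linear ordinary differential equations. arXiv:0809.2189, 2008.

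\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem{BE} P. Borwein and T. Erd\'elyi. Nikolskii-type inequalities for shift invariant function spaces. {\em Proc. Amer. Math. Soc.}, 134:3243--3246, 2006.

\bibitem{DB} S. Darbha and S.P. Bhattacharyya. On the synthesis of controllers for a nonovershooting step response. {\em IEEE Trans. Automat. Control}, 48(5), 2003.

\bibitem{HTK} D. Henrion, S. Tarbouriech and V. Ku\v{c}era. Control of linear systems subject to time-domain constraints with polynomial pole placement and LMIs. {\em IEEE Trans. Automat. Control}, 50:1360--1364, 2005.

\bibitem{Lac} M. Laczkovich. The removal of $\pi$ from some undecidable problems involving elementary functions. {\em Proc. Amer. Math. Soc.}, 131:2235--2240, 2003.

\bibitem{Lof} J. L\"ofberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.

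\bibitem{MW} A. Macintyre and A.J. Wilkie. On the decidability of the real exponential field. In {\em Kreiseliana}, pages 441--467. A K Peters, 1996.

\bibitem{Mat} Yu.V. Matiyasevich. {\em Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Ric} D. Richardson. Some undecidable problems involving elementary functions of a real variable. {\em J. Symbolic Logic}, 33:514--520, 1968.

\bibitem{Peak} Sharp similarity bounds for transient peaks of matrix powers and exponentials. Preprint, arXiv:2612.44172.

\bibitem{Tag} H. Taghavian. Fundamental limitations of monotonic tracking systems. arXiv:2508.08844, 2025.

\bibitem{Wang} P.S. Wang. The undecidability of the existence of zeros of real elementary functions. {\em J. ACM}, 21:586--589, 1974.

\bibitem{WH} R. Wenczel and R. Hill. Continuous-time performance limitations for overshoot and resulted tracking measures. arXiv:1103.4198, 2011.

\end{thebibliography}

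\end{document}
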